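\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{step}{Step}[theorem]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\sgn}{sgn}

\title{Approximate Controllability of Stochastic Integrodifferential Systems
with a Bounded, Averaged Nonlocal Term:\\ a Corrected Theorem and a Short Proof}
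\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the approximate controllability theorem of Ly, Kasinathan,
Kasinathan, Chalishajar and Diop for nonlocal stochastic integrodifferential
equations with a compact resolvent operator and bounded Carath\'eodory drift and
diffusion. That theorem is false as stated, already for a linear system in the
plane. We give a short proof of a corrected version with four changes: the linear
system is approximately controllable on every final subinterval, the nonlocal
integrand has an integrable bound, the nonlocal condition is imposed in the mean,
and solutions are weak in the probabilistic sense. The last change is not needed
for Lipschitz drift and diffusion. Examples show that none of the four changes can
be omitted in general.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} approximate controllability, resolvent
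operator, nonlocal condition, martingale solution.

\noindent\textbf{\textit{Mathematics Subject Classification:}} 93B05, 60H20, 45D05.

\section{Introduction}

We consider the control system
\begin{equation}\label{sys}
\mathrm{d}\vt(t)=\Big[A\vt(t)+\int_0^t\Pi(t-s)\vt(s)\dd s+Cu(t)+f(t,\vt(t))\Big]\mathrm{d}t
+g(t,\vt(t))\dd W(t)
\end{equation}
on $J=[0,c]$. The state lies in a real separable Hilbert space $\HH$. The adapted
control $u$ and the Wiener process $W$ take values in a second such space $\YY$.
The operator $A$ generates a $C_0$-semigroup, $\Pi$ is a memory kernel, and
$C:\YY\to\HH$ is bounded and linear. Given the functional
$h(\vt)=\int_0^c\zeta(s,\vt(s))\dd s$, we distinguish two nonlocal conditions:
\begin{align}
\vt(0)&=h(\vt),\label{path}\\
\vt(0)&=\E\,h(\vt).\label{mean}
\end{align}
In the filtration generated by $W$ the initial state is deterministic, so there
\eqref{path} implies \eqref{mean}.

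Abstract Cauchy problems with nonlocal conditions go back to Byszewski \cite{Bys}.
Mahmudov \cite{Mah17} studied their approximate controllability in the
deterministic case, for bounded nonlocal terms that ignore the trajectory near
$t=0$. Following work of Ding and Li \cite{DL} on fractional equations, Ly et al.\
\cite[Theorem 4.2]{Ly} assert that \eqref{sys}--\eqref{path} is approximately
controllable in the filtration of $W$. They assume a compact resolvent operator,
bounded Carath\'eodory maps $f$ and $g$, a growth restriction on $\zeta$, and
approximate controllability of the linear system on $[0,c]$.

That statement cannot be proved at its printed strength, because it is false
(Examples \ref{ex:time} and \ref{ex:strong}). The control used in \cite{Ly} depends
on future noise. The existence proof infers compactness in $L^2(\Omega;\HH)$ from
compactness of operators on $\HH$. The final limit uses linear controllability on
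every interval $[\tau,c]$, although it is assumed only for $\tau=0$. We therefore
correct the statement, and prove the corrected statement by a shorter route.

Several of our ingredients are known. The regularized Gramian is that of Bashirov
and Mahmudov \cite{BM}. The role of all the intervals $[\tau,c]$ for linear
stochastic systems was identified by Mahmudov \cite{Mah01,Mah14}. Steering only
during a short final interval is an idea of Bashirov and Ghahramanlou \cite{BG},
which Guevara and Leiva \cite{GL} used for equations with memory. Our existence
proof follows Skorokhod's method \cite{Sk}. Its closest predecessors are the weak
existence theorems of G\k{a}tarek and Go\l dys \cite{GG} for compact semigroups and
of Abi Jaber et al.\ \cite{ACLP} for finite-dimensional Volterra equations. We do
not invoke either theorem, nor any result of \cite{Ly}.

The contributions of this paper are the following.
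\begin{itemize}
\item Suppose that the resolvent is compact, that $f,g,\zeta$ are Carath\'eodory,
that $f,g$ are bounded and that $\zeta$ is integrably bounded. We prove that
\eqref{sys}, \eqref{mean} is approximately controllable with probabilistically weak
solutions if the linear system is approximately controllable on every $[\tau,c]$.
For random targets and $W\ne0$, the converse also holds.
\item A single estimate, \eqref{key}, gives tightness, continuity in time and the
terminal error. The nonlocal condition is solved by Brouwer's theorem. We need no
fixed point theorem of Schauder type on a space of processes, no auxiliary problem
frozen near $t=0$, no martingale representation and no stochastic Fubini theorem.
Norm continuity and the approximate semigroup law of the resolvent are not used
either.
\item For each of the four changes to the statement of \cite{Ly}, we give a
counterexample in which the other three are in force.
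\end{itemize}

Section \ref{sec:pre} contains three elementary lemmas and the definition of the
control. Section \ref{sec:ex} constructs the controlled solution, and Section
\ref{sec:ac} proves the main theorem. Section \ref{sec:exa} gives an application
and the counterexamples.

\section{Preliminary results}\label{sec:pre}

We write $\|X\|_2=(\E\|X\|^2)^{1/2}$. We fix orthogonal projections $P_k$ of finite
rank on $\HH$ that increase strongly to $I$.

\subsection{Wiener process}

Let $Q\geq0$ be a trace class operator on $\YY$, and let $L_2^0$ be the space of
Hilbert--Schmidt operators from $Q^{1/2}\YY$ to $\HH$. A \emph{basis} is a filtered
probability space $(\Omega,\F,(\F_t),\mathbb P)$ satisfying the usual conditions,
together with a $Q$-Wiener process $W$ relative to $(\F_t)$. This filtration may be
larger than the augmented filtration $(\F_t^W)$ of $W$. A \emph{control} is a
progressively measurable $u\in L^2(\Omega\times J;\YY)$. We use the It\^o isometry,
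and the fact that an adapted, mean-square continuous process has a progressively
measurable version \cite[Chapters 3 and 4]{DZ}.

A sequence of $\HH$-valued random variables $X_n$ has tight laws if
\begin{equation}\label{tight}
\sup_n\|X_n\|_2<\infty\qquad\text{and}\qquad
\lim_{k\to\infty}\sup_n\|(I-P_k)X_n\|_2=0.
\end{equation}
Indeed, choose $k_j$ with $\sup_n\|(I-P_{k_j})X_n\|_2\le2^{-j}$. The function
$\|x\|^2+\sum_j2^j\|(I-P_{k_j})x\|^2$ has compact sublevel sets, and its expectation
at $X_n$ is bounded in $n$.

The next lemma is classical; compare \cite{Sk} and \cite[Lemma 2.1]{DGT}.

\begin{lemma}\label{lem:int}
Let $W_n$ and $W$ be $Q$-Wiener processes on one probability space, each relative to
its own filtration, with $W_n\to W$ in $C(J;\YY)$ almost surely. Let $\Phi_n$ and
$\Phi$ be progressively measurable for the respective filtrations, with
$\Phi_n\to\Phi$ in $L^2(\Omega\times J;L_2^0)$. Then
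$\int_J\Phi_n\dd W_n\to\int_J\Phi\dd W$ in probability.
\end{lemma}

\begin{proof}
Cut $J$ into $k$ equal intervals. Let $E_k\Phi$ vanish on the first one. On each of
the others, let it be the time average of $\Phi$ over the preceding interval,
composed with the projection onto the first $k$ eigenvectors of $Q$. The maps $E_k$
are linear contractions of $L^2(\Omega\times J;L_2^0)$ that preserve adaptedness and
tend strongly to the identity. For fixed $k$, the integral $\int_JE_k\Phi_n\dd W_n$
is a finite sum, and it converges term by term in probability to
$\int_JE_k\Phi\dd W$. By the isometry, inserting $E_k$ changes the two integrals in
the statement by $\|\Phi_n-E_k\Phi_n\|$ and $\|\Phi-E_k\Phi\|$ in $L^2$ norm. The
first number tends to the second as $n\to\infty$, and the second tends to $0$ as
$k\to\infty$.
\end{proof}

\subsection{Integrodifferential equation}

We assume that the linear part has a resolvent operator $R$ in the sense of Grimmer
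\cite{Gr}. Thus $R$ is a strongly continuous family of bounded operators with
$R(0)=I$ and
\[
R'(t)x=AR(t)x+\int_0^t\Pi(t-s)R(s)x\dd s,\qquad x\in\mathcal D(A).
\]
Our theorems use only the following property.
\begin{enumerate}
\item[\textbf{(A1)}] $R$ is strongly continuous on $J$, $R(0)=I$, and $R(t)$ is
compact for $t>0$.
\end{enumerate}
Put $M=\sup_J\|R(t)\|$ and set $R=0$ outside $J$. For a strongly measurable family
$\Phi$ of bounded operators on $\HH$, write
$\|\Phi\|_*=(\int_\RR\|\Phi(s)\|^2\dd s)^{1/2}$.

\begin{lemma}\label{lem:R}
Assume \textbf{(A1)}.
\begin{enumerate}
\item[(i)] If $\|B_n\|\le1$ and $B_n\to0$ strongly, then $\|B_nR(t)\|\to0$ for every
$t>0$, and $\|B_nR\|_*\to0$.
\item[(ii)] $\rho(\delta):=\sup_{|r|\le\delta}\|R(\cdot+r)-R\|_*\to0$ as $\delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convergence of contractions is uniform on compact sets. Together with
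dominated convergence, this gives (i). The same argument applies to the compact
operators $R^*(t)$, so
\[
\|R-P_kRP_k\|_*\le\|(I-P_k)R\|_*+\|(I-P_k)R^*\|_*\to0 .
\]
Hence (ii) follows from the $L^2$ continuity of translations of the matrix-valued
functions $P_kRP_k$.
\end{proof}

Mild solutions are defined in Definition \ref{def:mild}. A \emph{target} is a Borel
map $\xi:C(J;\YY)\to\HH$ with $\|\xi(W)\|_2<\infty$. Targets represent all elements
of $L^2(\Omega,\F_c^W;\HH)$, including the constants.

\begin{definition}\label{def:ac}
The system \eqref{sys}, \eqref{mean} is \emph{approximately controllable} if, for
every target $\xi$ and every $\varepsilon>0$, there are a basis, a control and a
corresponding mild solution with $\|\vt(c)-\xi(W)\|_2<\varepsilon$.
\end{definition}

For $0\le\tau<c$ and $\mu>0$, put
\[
\Delta_\tau=\int_\tau^cR(c-s)CC^*R^*(c-s)\dd s,\qquad
B_\mu=\mu(\mu I+\Delta_\tau)^{-1},
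\]
where operator integrals are taken in the strong sense. Since
$\langle\Delta_\tau y,y\rangle=\int_\tau^c\|C^*R^*(c-s)y\|^2\dd s$, the operator
$\Delta_\tau$ is injective exactly when the vectors $\int_\tau^cR(c-s)Cv(s)\dd s$,
with $v\in L^2(\tau,c;\YY)$, are dense in $\HH$. In that case we call the linear
system \emph{approximately controllable on $[\tau,c]$}.

\begin{lemma}[cf.\ \cite{BM}]\label{lem:B}
We have $\|B_\mu\|\le1$. If $\Delta_\tau$ is injective, then $B_\mu\to0$ strongly as
$\mu\to0$.
\end{lemma}

\begin{proof}
Since $\Delta_\tau\ge0$, we have $0\le B_\mu\le I$. Thus
$B_\mu\Delta_\tau=\mu(I-B_\mu)\to0$. An injective self-adjoint operator has dense
range, and the claim follows.
\end{proof}

We now define the control. For a progressively measurable process $\vt$, write
\begin{gather*}
\mathrm{d}Z_\vt(s)=f(s,\vt(s))\dd s+g(s,\vt(s))\dd W(s),\\
V_\vt(t)=\int_0^tR(t-s)\dd Z_\vt(s),\qquad U_\vt=\int_0^\tau R(c-s)\dd Z_\vt(s).
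\end{gather*}
Let $\eta:C([0,\tau];\YY)\to\HH$ be bounded and continuous, and abbreviate
$\eta(W|_{[0,\tau]})$ to $\eta(W)$. Set
\begin{equation}\label{control}
u(t)=\mathbf 1_{(\tau,c]}(t)\,C^*R^*(c-t)(\mu I+\Delta_\tau)^{-1}
\big[\eta(W)-R(c)\vt(0)-U_\vt\big].
\end{equation}
The bracket is $\F_\tau$-measurable, so $u$ is progressively measurable.

\section{Existence of a mild solution}\label{sec:ex}

\begin{definition}\label{def:mild}
Given a basis and a control $u$, a \emph{mild solution} of \eqref{sys} is a
progressively measurable process $\vt\in C(J;L^2(\Omega;\HH))$ such that, for each
$t\in J$, almost surely,
\[
\vt(t)=R(t)\vt(0)+\int_0^tR(t-s)Cu(s)\dd s+V_\vt(t).
\]
\end{definition}

A map is \emph{Carath\'eodory} if it is measurable in time and continuous in the
state. We assume the following, for some constant $K>0$.
\begin{enumerate}
\item[\textbf{(A2)}] The maps $f:J\times\HH\to\HH$ and $g:J\times\HH\to L_2^0$ are
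Carath\'eodory and bounded in norm by $K$.
\item[\textbf{(A3)}] The map $\zeta:J\times\HH\to\HH$ is Carath\'eodory, and
$\|\zeta(s,x)\|\le m(s)$ with $\int_Jm(s)\dd s\le K$.
\end{enumerate}
Put $L=K(1+\sqrt c)$. For every deterministic operator family $\Phi$ and every
progressively measurable $\vt$, the Cauchy--Schwarz inequality and the It\^o
isometry give
\begin{equation}\label{key}
\Big\|\int_J\Phi(s)\dd Z_\vt(s)\Big\|_2\le L\|\Phi\|_* .
\end{equation}

\begin{theorem}\label{thm:ex}
Assume \textbf{(A1)}--\textbf{(A3)}, and fix $\tau$, $\mu$ and $\eta$ as above. On
some basis, \eqref{sys}, \eqref{mean} has a mild solution with the control
\eqref{control}. If $f$ and $g$ are also Lipschitz in the state, uniformly in time,
then this holds on every basis, with $\vt$ and $u$ adapted to $(\F_t^W)$.
\end{theorem}

\begin{proof}
Let $G(t)=0$ for $t\le\tau$, and
\[
G(t)=\int_\tau^tR(t-s)CC^*R^*(c-s)(\mu I+\Delta_\tau)^{-1}\dd s\qquad\text{for }t>\tau.
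\]
This family is bounded and strongly continuous. We must find $x\in\HH$ and $\vt$
with $x=\E h(\vt)$ and
\begin{equation}\label{closed}
\vt(t)=R(t)x+V_\vt(t)+G(t)\big[\eta(W)-R(c)x-U_\vt\big].
\end{equation}
The control \eqref{control} is then square integrable, by \eqref{key}.

\begin{step}[An explicit scheme]
Work on any basis, and let $[t]_n=\lfloor nt\rfloor/n$. For $x\in\HH$ consider
\begin{equation}\label{scheme}
\vt(t)=R(t)x+V_\vt([t]_n)+G(t)\big[\eta(W)-R(c)x-U_\vt\big].
\end{equation}
Partition $J$ by $\tau$ and the multiples of $1/n$. On a cell $[t_j,t_{j+1})$, the
right side involves only $\vt|_{[0,t_j)}$, because $G=0$ on $[0,\tau]$. So
\eqref{scheme} defines a process $\vt_n^x$ by finite recursion. This process is
adapted to $(\F_t^W)$, and it is the same measurable functional of $W$ on every
basis.

By induction over the cells, \textbf{(A2)}, dominated convergence and the isometry
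show that $x\mapsto\vt_n^x(t)\in L^2(\Omega;\HH)$ is continuous for each $t$. By
\textbf{(A3)}, the map $x\mapsto P_n\E h(\vt_n^x)$ is therefore continuous from the
closed ball of radius $K$ in $P_n\HH$ into itself. Brouwer's theorem gives a fixed
point $x_n$. Write $\vt_n=\vt_n^{x_n}$, $V_n=V_{\vt_n}$ and $U_n=U_{\vt_n}$.
\end{step}

\begin{step}[Compactness]
Let $X_n$ be either $U_n$ or $V_n(t)$, with $t$ fixed. By \eqref{key},
\begin{equation}\label{bounds}
\begin{gathered}
\|X_n\|_2\le L\|R\|_*,\qquad \|(I-P_k)X_n\|_2\le L\|(I-P_k)R\|_*,\\
\|V_n(t)-V_n(t')\|_2\le L\rho(|t-t'|).
\end{gathered}
\end{equation}
By Lemma \ref{lem:R}(i) and \eqref{tight}, every coordinate of
$\big(W,U_n,(V_n(q))_{q\in\mathbb Q\cap J}\big)$ has tight laws. Hence so does this
vector, in the Polish space $C(J;\YY)\times\HH\times\HH^{\mathbb Q\cap J}$. By the
theorems of Prokhorov and Skorokhod, a subsequence has copies
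$(W_n,U_n,(V_n(q))_q)$ on one probability space that converge almost surely. Call the
limit $(W,U,(V(q))_q)$. Passing to a further subsequence, we may assume that $x_n$
converges weakly to some $x$. Then $R(t)x_n\to R(t)x$ in norm for $t>0$.

The original variables were functionals of the Wiener process. Their copies are
therefore the variables of the scheme driven by $W_n$ and started at $x_n$. From now
on $\vt_n$ and $V_n$ refer to that scheme. By \eqref{bounds} and Lemma
\ref{lem:R}(ii), for every $t\in J$ the sequences $V_n(t)$ and $V_n([t]_n)$ converge
in probability to a common limit $V(t)$. By Fatou's lemma, $U$ is square integrable
and $V\in C(J;L^2(\Omega;\HH))$.
\end{step}

\begin{step}[The limit]\label{step:lim}
Let $\F_t$ be generated by $W(s)$ and $V(s)$ for $s\le t$, and also by $U$ if
$t\ge\tau$. These variables are limits in probability of $\F_t^{W_n}$-measurable
ones, so $\F_t$ is independent of the increments of $W$ after $t$. The usual
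augmentation thus gives a basis. Take a progressively measurable version of $V$, and
put
\[
\vt(t)=R(t)x+V(t)+G(t)\big[\eta(W)-R(c)x-U\big].
\]
This process is progressively measurable and mean-square continuous, and
$\vt_n(t)\to\vt(t)$ in probability for each $t>0$. By dominated convergence,
$f(\cdot,\vt_n)\to f(\cdot,\vt)$ and $g(\cdot,\vt_n)\to g(\cdot,\vt)$ in
$L^2(\Omega\times J)$, and $\E h(\vt_n)\to\E h(\vt)$. Lemma \ref{lem:int} now gives
$V=V_\vt$ and $U=U_\vt$, which proves \eqref{closed}. Finally,
$x_n=P_n\E h(\vt_n)\to\E h(\vt)$, so $x=\E h(\vt)$.
\end{step}

\begin{step}[Lipschitz coefficients]
Keep this $x$. The terms of \eqref{closed} that involve the unknown process add up to
\[
\int_0^t\big[R(t-s)-\mathbf 1_{\{s\le\tau\}}G(t)R(c-s)\big]\dd Z_\vt(s),
\]
and the kernel is bounded. If $f$ and $g$ are Lipschitz, the right side of
\eqref{closed} is therefore a contraction on adapted, mean-square continuous
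processes for the norm $\sup_t\ee^{-\lambda t}\|\vt(t)\|_2$, with $\lambda$ large. On
every basis, its unique fixed point is the limit of the Picard iterates from $0$. So
the fixed point is adapted to $(\F_t^W)$, and its law does not depend on the basis.
The identity $x=\E h(\vt)$ holds on the basis of Step \ref{step:lim}, and hence on
every basis.
\end{step}
Both assertions are proved.
\end{proof}

\section{Approximate controllability results}\label{sec:ac}

Our last hypothesis concerns the linear system.
\begin{enumerate}
\item[\textbf{(A4)}] The linear system is approximately controllable on $[\tau,c]$
for every $\tau\in[0,c)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}.
\begin{enumerate}
\item[(a)] If \textbf{(A4)} holds, then \eqref{sys}, \eqref{mean} is approximately
controllable in the sense of Definition \ref{def:ac}. If, in addition, $f$ and $g$
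are Lipschitz in the state, uniformly in time, then the basis may be prescribed, and
the control and the solution may be taken adapted to $(\F_t^W)$.
\item[(b)] If $Q\neq0$ and \eqref{sys}, \eqref{mean} is approximately controllable
in that sense, then \textbf{(A4)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\xi$ and $\varepsilon$. Since $W$ is continuous, its restrictions to the
intervals $[0,\tau]$ with $\tau<c$ generate $\F_c^W$ up to null sets. So there are
$\tau<c$ and a bounded continuous $\eta$ on $C([0,\tau];\YY)$ with
$\|\xi(W)-\eta(W)\|_2<\varepsilon/3$. Increasing $\tau$ if necessary, we also have
$LM\sqrt{c-\tau}<\varepsilon/3$.

For $\mu>0$, take the solution given by Theorem \ref{thm:ex}. Its initial value
satisfies $\|x\|\le K$. Since $G(c)=I-B_\mu$, equation \eqref{closed} at $t=c$ reads
\[
\vt(c)-\eta(W)=\int_\tau^cR(c-s)\dd Z_\vt(s)-B_\mu\big[\eta(W)-R(c)x-U_\vt\big].
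\]
Two applications of \eqref{key} give
\[
\|\vt(c)-\eta(W)\|_2\le LM\sqrt{c-\tau}+\|B_\mu\eta(W)\|_2+K\|B_\mu R(c)\|+L\|B_\mu R\|_* .
\]
The right side depends on neither the solution nor the basis. Its last three terms
tend to $0$ as $\mu\to0$, by Lemma \ref{lem:B}, dominated convergence and Lemma
\ref{lem:R}(i). Hence $\|\vt(c)-\xi(W)\|_2<\varepsilon$ for small $\mu$.

(b) Suppose that $\Delta_\tau y=0$ with $\|y\|=1$. Then $C^*R^*(c-s)y=0$ for almost
every $s\in[\tau,c]$. By \eqref{key}, for any control and any solution,
$\langle\vt(c),y\rangle$ is within $LM\sqrt c$ in $L^2$ of an $\F_\tau$-measurable
variable $X$. Since $Q\ne0$, we can choose $v\in\YY$ so that
$D=\langle W(c)-W(\tau),v\rangle$ has norm $\|D\|_2=LM\sqrt c+1$. As $D$ is centered
and independent of $\F_\tau$, we have $\|X-D\|_2\ge\|D\|_2$. Thus
$\|\vt(c)-Dy\|_2\ge1$, and the target $Dy$ cannot be approached.
\end{proof}

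\begin{remark}
The solution in (a) also satisfies \eqref{path} whenever $h(\vt)$ is deterministic.
This is the case if $\zeta$ does not depend on the state. It is also the case if
$g=0$ and the target is constant, since with $\eta=\xi$ the whole construction is
deterministic.
\end{remark}

\section{Examples}\label{sec:exa}

We first apply the theorem to a heat equation with memory, with the nonlinearities
of \cite[Section 5]{Ly}.

\begin{example}
Let $\HH=\YY=L^2(0,1)$ and $C=I$, and let $A$ be the Dirichlet Laplacian. Let
$\Pi(t)=\theta(t)A$, where $\theta$ and $\theta'$ are bounded and uniformly
continuous. For such a kernel the resolvent exists, and it is compact for $t>0$
because the semigroup is \cite{Gr,DGS}. Take one-dimensional noise and the pointwise
nonlinearities
\[
f(t,v)=\frac{tv}{2(1+v^2)},\qquad g(t,v)=\frac{v}{(1+\ee^t)(1+v^2)},\qquad
\zeta(t,v)=2t^2\cos\frac vt,
\]
with $\zeta(0,\cdot)=0$. Then \textbf{(A2)} and \textbf{(A3)} hold, and $f,g$ are
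Lipschitz. If $\Delta_\tau y=0$, then $\langle y,R(t)y\rangle=0$ for almost every
small $t>0$, so $y=0$. Hence \eqref{sys}, \eqref{mean} is approximately controllable
in the filtration of the given Wiener process.
\end{example}

The remaining examples undo our four changes one at a time. A word is needed on the
growth hypothesis of \cite{Ly}. It asks for a radius $r$ satisfying inequality (3.3)
of that paper, whose left side contains a positive multiple of
$\mu^{-2}\|\xi(W)\|_2^2$. For a nonzero target, no single $r$ can serve for all
$\mu$. We therefore read the hypothesis as asking for one radius for each $\mu$ and
each target. It then holds whenever $f$, $g$ and $\zeta$ are bounded, because the
left side can be taken independent of $r$.

\begin{example}[Linear controllability on $J$ is not enough]\label{ex:time}
Let $c=2$, $\HH=\RR^2$, $\YY=\RR$, $Q=1$, $A=0$ and $f=\zeta=0$. Let $Cu=(u,0)$ and
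$g=(0,1)$. Put $\Pi(t)=k(t)N$, where $N(x_1,x_2)=(0,x_1)$ and $k$ is smooth, positive
on $(1,2)$ and zero elsewhere. Since $N^2=0$,
\[
R(t)=I+a(t)N,\qquad a(t)=\int_0^t(t-s)k(s)\dd s.
\]
Here $a=0$ on $[0,1]$ and $a>0$ on $(1,2]$. The function $C^*R^*(t)y=y_1+a(t)y_2$
vanishes on $[0,2]$ only if $y=0$, so the linear system is controllable on $[0,2]$.
All hypotheses of \cite[Theorem 4.2]{Ly} hold, and both nonlocal conditions reduce to
$\vt(0)=0$. However, on every basis and for every control, the second coordinate of
$\vt(2)$ equals
\[
\Big(\int_0^1a(2-s)u(s)\dd s+W(1)\Big)+\big(W(2)-W(1)\big).
\]
The first term is $\F_1$-measurable. Hence $\|\vt(2)-y\|_2\ge1$ for every
$y\in\RR^2$, and \cite[Theorem 4.2]{Ly} is false.
\end{example}

\begin{example}[The filtration of $W$ is not enough]\label{ex:strong}
We adapt the mechanism of Tsirelson's example \cite{Ts} so that no control can
disrupt it. For uncontrolled equations with a continuous diffusion coefficient and
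no strong solution, see Barlow \cite{Ba}.

Let $c=1$, let $\HH=\YY=\ell^2$ with unit vectors $(e_n)_{n\ge1}$, and let
$W=\beta_1e_1+\beta_2e_2$ with independent standard Brownian motions
$\beta_1,\beta_2$. Take $Ae_n=-ne_n$, $Ce_n=(4\ee)^{-n}e_n$, $\Pi=0$ and
$f=\zeta=0$. Choose a continuous function $\varphi$ equal to $0$ on $[1,\infty)$ and
to $\pi$ on $(-\infty,-1]$. Put $g(0,\cdot)=0$ and, for $s\in I_n=(2^{-n},2^{1-n}]$,
\[
g(s,x)v=\ee^{-ns}(v_1\cos\alpha+v_2\sin\alpha)\,e_n,\qquad
\alpha=\varphi\big(2^{n+1}\ee^{(n+1)s}x_{n+1}\big).
\]
Then \textbf{(A1)}--\textbf{(A4)} hold, as do the hypotheses of
\cite[Theorems 4.1 and 4.2]{Ly}. We claim that no control admits a mild solution in
the filtration $(\F_t^W)$.

Suppose that $\vt$ is one, and evaluate $\alpha$ along it. By L\'evy's
characterization, $X_n=\int_{I_n}(\cos\alpha\dd\beta_1+\sin\alpha\dd\beta_2)$ is a
centered Gaussian variable of variance $2^{-n}$. By the Borel--Cantelli lemma, almost
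surely $|X_n|\ge2^{1-n}$ for all large $n$. The mild equation gives, for the
continuous version of the $n$th coordinate,
\[
\big|\ee^{ns}\langle\vt(s),e_n\rangle-X_n\big|\le4^{-n}\|u\|_{L^2(J;\YY)}
\qquad(s\ge2^{1-n}).
\]
Let $S_n=\sgn X_n$, and let $D_n$ be the increment of $\beta_1$ over $I_n$. Almost
surely, for all large $n$, we obtain $\cos\alpha=S_{n+1}$ and $\sin\alpha=0$ on
$I_n$. Hence $S_n=S_{n+1}\sgn D_n$ for all large $n$. We can thus fix $n$ such that,
with probability at least $3/4$,
\[
S_n=S_{j+1}\prod_{i=n}^j\sgn D_i\qquad\text{for all }j\ge n.
\]
Let $\mathcal G_j$ be generated by the increments of $W$ on $[2^{1-j},1]$. The factor
$\sgn D_j$ is centered and independent of $\F^W_{2^{-j}}\vee\mathcal G_j$, and all the
other factors are measurable for this $\sigma$-field. So the right side has
conditional mean zero given $\mathcal G_j$, and
$\E\big|\E[S_n\mid\mathcal G_j]\big|\le1/2$. The $\mathcal G_j$ increase to $\F_1^W$
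up to null sets. Martingale convergence then gives $1=\E|S_n|\le1/2$, a contradiction.
\end{example}

\begin{example}[Condition \eqref{path} may have no solution]
Let $\HH=\YY=\RR$, $A=\Pi=f=0$, $C=g=Q=1$ and $\zeta(s,x)=\arctan x$. Then
\textbf{(A1)}--\textbf{(A4)} hold. Take any basis, any control $u$ and any mild
solution $\vt$ of \eqref{sys}. Let $u_k$ equal $u$ until $\int_0^tu^2\dd s$ reaches
$k$, and vanish afterwards. By Girsanov's theorem, $\beta(t)=W(t)+\int_0^tu_k\dd s$ is
an $(\F_t)$-Brownian motion under an equivalent measure. Under that measure, the
Gaussian variable $\beta(c)$ is independent of the pair formed by $\vt(0)$ and the
bridge $\beta(s)-s\beta(c)/c$. With this pair fixed,
$\int_0^c\arctan(\vt(0)+\beta(s))\dd s$ is strictly increasing in $\beta(c)$. It
therefore equals $\vt(0)$ with probability zero.

On the event $\{\int_Ju^2\dd s<k\}$ we have $\vt=\vt(0)+\beta$. Letting $k\to\infty$
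shows that \eqref{path} fails almost surely.
\end{example}

\begin{example}[Sublinear growth of $\zeta$ is not enough]
Let $c=1$, $\HH=\YY=\bigoplus_{n\ge0}L^2(0,\pi)$, $\Pi=0$, $f=0$ and $g=0$. Put
\[
\psi(y)=\max(\cos y,0),\quad \phi(y)=\sqrt{2/\pi}\,\sin y,\quad
b=\frac{\|\psi^4\phi\|}{2\ee},\quad \kappa_n=\frac{\sqrt b}{64\ee}\,(2\ee)^{-n}.
\]
On the $n$th summand, let $A=\kappa_n\partial_y^2-n$ with Dirichlet conditions, and
let $C$ be multiplication by the indicator of $(\pi/2,\pi)$. For $t>0$, the operator
$R(t)=\ee^{tA}$ is compact, self-adjoint and injective, and every component of
$R(t)v$ is real analytic in $y$. So \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)}
hold. Let
\[
\zeta(s,x)=(1+\|x\|^{1/2})\,z,\qquad z=(2^{-n-1}\phi)_{n\ge0}.
\]
Then $\E\|\zeta(s,X)\|^2\le2+2\|X\|_2$. The left side of inequality (3.3) of
\cite{Ly} is therefore $O(\sqrt r)$, and that inequality holds for large $r$.

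For any control, a mild solution of \eqref{sys}, \eqref{mean} starts at $\Lambda z$,
where $\Lambda=1+\E\int_J\|\vt\|^{1/2}\dd s$. Choose $n\ge0$ with
$1\le\Lambda(2\ee)^{-n}<2\ee$. The $n$th component of $\vt$ is $p+w$, where
\[
p(t)=\Lambda2^{-n-1}\ee^{-(\kappa_n+n)t}\phi,\qquad
w_t=\kappa_nw_{yy}-nw+\mathbf 1_{(\pi/2,\pi)}u_n,\quad w(0)=0.
\]
Note that $\|p(t)\|\le\Lambda$ and $\|\psi^4p(1)\|\ge b$. Let
$q=\int_0^\pi\psi^8w^2\dd y$. Since $\psi$ vanishes on the control region,
integration by parts and H\"older's inequality give, pathwise,
\[
q'\le\kappa_n\int_0^\pi\big(-2\psi^8w_y^2+16\psi^7|ww_y|\big)\dd y
\le32\kappa_n\int_0^\pi\psi^6w^2\dd y\le32\kappa_nq^{3/4}\|w\|^{1/2}.
\]
Integrating, and using $\|w\|^{1/2}\le\|\vt\|^{1/2}+\Lambda^{1/2}$, we get
\[
\E\|\psi^4w(1)\|^{1/2}=\E\,q(1)^{1/4}\le8\kappa_n\,\E\int_J\|w\|^{1/2}\dd s
\le16\kappa_n\Lambda\le\tfrac12\sqrt b .
\]
On the other hand,
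$\sqrt b\le\|\psi^4p(1)\|^{1/2}\le\|\vt(1)\|^{1/2}+\|\psi^4w(1)\|^{1/2}$. Taking
expectations gives $\|\vt(1)\|_2\ge b/4$. So the target $0$ cannot be approached.
\end{example}

\section{Conclusion}

The controllability theorem of \cite{Ly} does not hold as stated. For a compact
resolvent and bounded Carath\'eodory drift and diffusion, it becomes true under
\textbf{(A3)} and \textbf{(A4)}, with the averaged condition \eqref{mean} and
probabilistically weak solutions. A control that waits until shortly before the
final time then reduces the proof to one existence argument and one terminal
estimate. Each of the four changes is needed in general. We make no claim about
special classes, such as deterministic systems, in which fewer changes may suffice.

\begin{thebibliography}{99}\small

\bibitem{ACLP} E. Abi Jaber, C. Cuchiero, M. Larsson and S. Pulido, A weak solution
theory for stochastic Volterra equations of convolution type, arXiv:1909.01166.

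\bibitem{Ba} M. T. Barlow, One dimensional stochastic differential equations with no
strong solution, \emph{J. London Math. Soc.} (2) 26 (1982), 335--347.

\bibitem{BG} A. E. Bashirov and N. Ghahramanlou, On partial $S$-controllability of
semilinear partially observable systems, \emph{Internat. J. Control} 88 (2015),
969--982.

\bibitem{BM} A. E. Bashirov and N. I. Mahmudov, On concepts of controllability for
deterministic and stochastic systems, \emph{SIAM J. Control Optim.} 37 (1999),
1808--1821.

\bibitem{Bys} L. Byszewski, Theorems about the existence and uniqueness of solutions
of a semilinear evolution nonlocal Cauchy problem, \emph{J. Math. Anal. Appl.} 162
(1991), 494--505.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite
Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{DGT} A. Debussche, N. Glatt-Holtz and R. Temam, Local martingale and pathwise
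solutions for an abstract fluids model, \emph{Physica D} 240 (2011), 1123--1144.

\bibitem{DGS} W. Desch, R. Grimmer and W. Schappacher, Some considerations for linear
integrodifferential equations, \emph{J. Math. Anal. Appl.} 104 (1984), 219--234.

\bibitem{DL} Y. Ding and Y. Li, Approximate controllability of fractional stochastic
evolution equations with nonlocal conditions, \emph{Int. J. Nonlinear Sci. Numer.
Simul.} 21 (2020).

\bibitem{GG} D. G\k{a}tarek and B. Go\l dys, On weak solutions of stochastic equations
in Hilbert spaces, \emph{Stochastics Stochastics Rep.} 46 (1994), 41--51.

\bibitem{Gr} R. C. Grimmer, Resolvent operators for integral equations in a Banach
space, \emph{Trans. Amer. Math. Soc.} 273 (1982), 333--349.

\bibitem{GL} C. D. Guevara and H. Leiva, Controllability of impulsive semilinear
evolution equations with memory and delay in Hilbert spaces, arXiv:2007.05570.

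\bibitem{Ly} M. P. Ly, R. Kasinathan, R. Kasinathan, D. Chalishajar and M. A. Diop,
Approximate controllability of nonlocal stochastic integrodifferential system in
Hilbert spaces, arXiv:2602.08066.

\bibitem{Mah01} N. I. Mahmudov, Controllability of linear stochastic systems in
Hilbert spaces, \emph{J. Math. Anal. Appl.} 259 (2001), 64--82.

\bibitem{Mah14} N. I. Mahmudov, Existence and approximate controllability of Sobolev
type fractional stochastic evolution equations, \emph{Bull. Pol. Acad. Sci. Tech.
Sci.} 62 (2014), no.~2.

\bibitem{Mah17} N. I. Mahmudov, Partial-approximate controllability of nonlocal
fractional evolution equations via approximating method, arXiv:1711.05956.

\bibitem{Sk} A. V. Skorokhod, \emph{Studies in the Theory of Random Processes},
Addison-Wesley, 1965.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having
no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

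\end{thebibliography}
\end{document}
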